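# Minimum-Flow Web Clustering Is Optimal for Distributed PageRank Computation up to a Square-Root Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering-based PageRank computation, groups of pages take turns solving their local equations and passing the results along outgoing links. We study how the groups and their order should be chosen. With teleportation probability $m$, any clustering reduces the error by a factor $e$ within about $1/m$ sweeps. We prove that the clustering with the least PageRank flow on backward links needs asymptotically at most $2/\sqrt m$ more sweeps per factor $e$ than the best one. This holds on every directed web, under any constraint on groups that is inherited by subsets, and it has a counterpart at every finite accuracy. If all links are mutual, it suffices to minimize the number of links between groups. Among speedups up to $1/m$, regrouping at every sweep can at most square the speedup, apart from a logarithmic factor. For groups of bounded size, we give a construction, polynomial in $1/m$ and the number of pages, that doubles the size bound and loses a polylogarithmic factor. Finally, for each fixed rational $m\le10^{-5}$, it is NP-hard to distinguish webs where 3 sweeps per factor $e$ suffice from webs where every admissible clustering needs $1/(50\sqrt m)$.

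## I. Introduction

PageRank [1] scores a page by how often it is visited by a random surfer who follows hyperlinks and restarts with probability $m$ at each step. The power method guarantees error $\varepsilon$ after about $m^{-1}\ln(1/\varepsilon)$ passes over the links. Distributed schemes, in which pages or groups of pages compute their own values, were developed in [2], [3].

Suzuki and Ishii [4] proposed an algorithm in which each group solves its internal equations exactly and communicates only along outgoing links. Its states increase to the true PageRank for any grouping. They expected dense groups with few outgoing links to converge faster, and left the analysis of the speed to future work. Thus we may ask: *which clustering makes the algorithm fastest?*

It is not evident that a cut criterion can answer this. The speed is given by a spectral radius, which can be determined by one small region of the web, whereas the size of a cut is a sum over the whole web. We show that the two are nevertheless closely tied. Call a link *backward* if it leads to a group that is updated earlier, and weight it by the PageRank flow it carries. Our results are as follows.

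1. Under any constraint on groups that is inherited by subsets, a clustering of minimum backward flow is asymptotically within $2/\sqrt m$ sweeps of the optimum per factor $e$ of accuracy. The term depends on neither the web nor the group size. At finite accuracy, a similar bound holds for all personalization vectors at once (Theorem 1).
2. If regrouping at every sweep achieves a speedup $S\in[1,1/m]$ over a benchmark of order $1/m$, then this fixed clustering achieves a speedup of order $\sqrt{S/\ln(eS)}$ (Theorem 2).
3. For groups of at most $B$ pages, the first guarantee can be attained in time polynomial in $1/m$ and the number of pages, with groups of size $2B$ and a polylogarithmic loss (Theorem 3).
4. Unless P = NP, no polynomial-time algorithm that respects the constraint attains a constant multiple of the optimum plus $o(1/\sqrt m)$, even when all links are mutual (Theorem 4).

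For webs with mutual links, the first result confirms the expectation in [4], up to the additive term. For directed webs, we show that counting links can lose a factor of order $1/m$. The results are informative for small $m$; at $m=0.15$, the additive term is close to the cost of the power method. We count sweeps and treat clustering as an offline task.

The rate of the algorithm is that of block Gauss–Seidel iteration. The classical comparison theorem for such methods [5] orders nested splittings; see [6] for a recent partial order on splittings. Blocks and orders are usually selected by heuristics [7]–[10]. The closest work is by Greenberg and Vanderbei [11], who interpret Gauss–Seidel probabilistically and derive an ordering heuristic. Fixed and changing blocks are compared for positive definite systems in [12], and partitions for a different averaging operation are optimized in [13]. We know of no earlier rule for choosing blocks with a guarantee against the best choice on every instance.

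Our proof combines three known ideas. These are the cut-and-paste property of minimum cuts (related to the boundary-linked clusters of [14]), the level-set argument behind Cheeger's inequality [15], and exponential tilting [16]. The new step is to apply them to the *difference* between the numbers of times the surfer crosses two cuts.

Section II describes the algorithm and its error. Section III proves the main theorem, and Section IV extends it to changing clusterings. Sections V and VI treat construction and hardness. Examples are given in Section VII, and Section VIII concludes.

*Notation:* Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\rho$ denotes spectral radius. The indicator of a set $F$ is $1_F$. For a set $U$ of pages, $\mathcal E(U)$ is the set of links with both ends in $U$, and $\partial U$ is the set of links, in either direction, with exactly one end in $U$.

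## II. Clustering-Based Computation and Its Error

### A. The PageRank Problem and Group Updates

Let $(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ pages, where page $i$ has $n_i\ge1$ outgoing links. Put $p_{ij}=1/n_i$ for $(i,j)\in\mathcal E$ and $p_{ij}=0$ otherwise. Let $[A]_{ji}=p_{ij}$ and $Q=(1-m)A$, with $m\in(0,1)$. For a probability vector $v$, the PageRank vector is defined by
$$x^*=Qx^*+mv.$$
The standard case is $v=\mathbf 1/n$. The web is *reciprocal* if it has no self-links and every link is mutual. Sections II–IV hold equally for any column-stochastic $A$, with $\mathcal E$ its support.

A *clustering* $\Pi=(\mathcal V_1,\mathcal V_2,\ldots)$ is an ordered partition of $\mathcal V$. We partition vectors and $Q$ accordingly. The following is Algorithm 4 of [4] with periodic group selection.

**Algorithm 1 (Clustering-Based Computation).**

1. Set $x=z=mv$.
2. In each *sweep*, do the following for $h=1,2,\ldots$ in turn. Compute $\bar z=(I-Q_{hh})^{-1}z_h$. Add $Q_{h'h}\bar z$ to $x_{h'}$ for all $h'$, and to $z_{h'}$ for all $h'\ne h$. Then set $z_h=0$.

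Let $e_k=\|x^*-x\|_1$ after $k$ sweeps. For $\varepsilon\in(0,1)$, let $K_\varepsilon(\Pi)$ be the least $k$ with $e_k\le\varepsilon$. We use the same notation when sweep $l$ uses its own clustering $\Pi_l$.

**Assumption 1.** Groups are taken from a family of *admissible* sets that contains all singletons and is closed under taking subsets.

A clustering is admissible if all its groups are. One may, for example, bound the number of pages or internal links of a group, or forbid two given pages to share a group.

### B. Reformulation in Terms of Backward Links

Let $F(\Pi)$ be the set of links that lead from a later group to an earlier one. Consider a trip $X_0,\ldots,X_T$ of the surfer. Here $X_0$ has law $v$, the transitions are $p_{ij}$, and $T$ is independent with $\mathbb P(T=t)=m(1-m)^t$.

Let $N$ count the steps of the trip that use links in $F(\Pi)$. For a sequence of clusterings, $N$ is the final value of a counter that starts at 0 and rises from $c$ to $c+1$ when a link in $F(\Pi_{c+1})$ is used.

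**Lemma 1.** *Throughout Algorithm 1, $x^*-x=Q(I-Q)^{-1}z$. Moreover,*
$$e_k=(1-m)\,\mathbb P(N\ge k),\qquad e_{k+1}\le(1-m)e_k.\tag{1}$$

*Proof:* The first identity holds initially. Extending $\bar z$ by zeros, an update changes $x$ by $Q\bar z$ and $z$ by $-(I-Q)\bar z$, so the identity is preserved. Hence $\|x^*-x\|_1=(1-m)\mathbf 1^Tz/m$.

Place a token at $X_0$. Whenever its group is updated, let it follow the trip until the trip ends or leaves the group. By induction, $z_i/m$ is the probability that the token has not finished and is at $i$. After a forward link between groups, the token moves again in the same sweep. After a backward link, it waits for the next sweep. It is therefore unfinished after $k$ sweeps exactly when $N\ge k$. To remain unfinished through one more sweep, it must survive at least one more step. ∎

For a fixed clustering, let $Q_F$ retain the entries of $Q$ that correspond to backward links. Then
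$$\mathbb P(N\ge k)=\mathbf 1^T\big(Q_F(I-Q+Q_F)^{-1}\big)^kv.$$
Define $\tau(\Pi)\ge0$ by
$$e^{-1/\tau(\Pi)}=\rho\big((I-Q+Q_F)^{-1}Q_F\big),$$
with $\tau=0$ if the radius is zero. The matrix on the right is the block Gauss–Seidel iteration matrix. For $v>0$, we have $K_\varepsilon(\Pi)/\ln(1/\varepsilon)\to\tau(\Pi)$ as $\varepsilon\to0$. Thus $\tau$ is the asymptotic number of sweeps per factor $e$, and $\tau\le1/m$ by (1).

All our comparisons will be made through the next lemma.

**Lemma 2.** *Let $N$ and $N'$ be the counters of two clusterings, or sequences of clusterings, on the same trip. Suppose the first has $K_\varepsilon=k$, and that $\mathbb P(N<k,\ N'\ge R)\le m\varepsilon$ for some $R\ge0$. Then the second has $K_\varepsilon\le R+2$.*

*Proof:* By (1), its error after $\lceil R\rceil$ sweeps is at most $(1+m)\varepsilon$. One more sweep gives at most $(1-m^2)\varepsilon$. ∎

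## III. Minimum-Flow Clustering

### A. Main Result

A *reference vector* is a positive probability vector $y$ with
$$Qy\le(1+m/4)\,y.\tag{2}$$
The standard PageRank vector is an example, as is any positive stationary vector of $A$. Define the flows and the quantities
$$w_{ij}=y_ip_{ij},\qquad w(F)=\sum_{(i,j)\in F}w_{ij},\qquad \chi=\Big(\sum_i\frac{v_i^2}{y_i}\Big)^{1/2},\qquad \Lambda=\ln\frac{9\chi}{m\varepsilon}.$$
Note that $w(\mathcal E)=1$ and $\chi\ge1$. If $y$ is the standard PageRank vector, then $y_i\ge m/n$. In that case $\chi\le m^{-1/2}$ for uniform $v$, and $\chi\le(n/m)^{1/2}$ for every $v$.

A *minimum-flow clustering* $\Pi^\circ$ minimizes $w(F(\Pi))$ over admissible clusterings. Write $F^\circ$ and $N^\circ$ for its backward links and counter. On a reciprocal web, we may take $y_i$ proportional to $n_i$. All links then have equal flow, and $\Pi^\circ$ minimizes the number of links between groups.

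**Theorem 1.** *Under Assumption 1, let $\Pi^\circ$ be a minimum-flow clustering for a reference vector $y$. For every admissible $\Pi$, every $v$, and every $\varepsilon\in(0,1)$,*
$$K_\varepsilon(\Pi^\circ)\le K_\varepsilon(\Pi)+\frac{2\Lambda}{\sqrt m}+1.$$
*In particular, $\tau(\Pi^\circ)\le\tau(\Pi)+2/\sqrt m$.*

The competitor $\Pi$ may be tailored to $v$ and $\varepsilon$, whereas $\Pi^\circ$ is chosen once.

We prepare three lemmas. For $a:\mathcal E\to[0,1]$ and $U\subset\mathcal V$, put
$$W(a;U)=\tfrac12\sum_{(i,j)\in\mathcal E}w_{ij}a_{ij}\big(1_U(i)+1_U(j)\big).$$
We say that $a$ is *$\theta$-dominated* by $b:\mathcal E\to[0,1]$ if
$$W(a;U)\le\sum_{(i,j)\in\mathcal E(U)}w_{ij}b_{ij}+\theta\,w(\partial U)\quad\text{for all }U\subset\mathcal V.\tag{3}$$

**Lemma 3.** *If an admissible clustering of a subset $U$ has backward links $F_U\subset\mathcal E(U)$, then*
$$W(1_{F^\circ};U)\le w(F_U)+\tfrac12w(\partial U).$$
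*Hence $1_{F^\circ}$ is $\frac12$-dominated by $1_{F(\Pi)}$ for every admissible $\Pi$.*

*Proof:* Restrict $\Pi^\circ$ to $U^c$, and place the given groups of $U$ either before or after all the others. Both clusterings are admissible. Each link of $\partial U$ is backward in exactly one of them. Averaging and using minimality, we obtain
$$w(F^\circ)\le w(F_U)+w(F^\circ\cap\mathcal E(U^c))+\tfrac12w(\partial U).$$
Since $W(1_{F^\circ};U)\le w(F^\circ)-w(F^\circ\cap\mathcal E(U^c))$, the first claim follows. For the second, restrict $\Pi$ to $U$. ∎

Write $\|g\|^2=\sum_iy_ig_i^2$. The next lemma is the key estimate. Tilting by a dominated difference has an effect of order $\lambda^2$, with no term of order $\lambda$.

**Lemma 4.** *Let $a$ be $\theta$-dominated by $b$, and put $\sigma=a-b$. For all $g\ge0$ and $\lambda\ge0$,*
$$(1-m)\sum_{(i,j)}w_{ij}e^{\lambda\sigma_{ij}}g_ig_j\le\Big(1-\frac{3m}8\Big)e^{(1+4\theta^2)\lambda^2/2}\,\|g\|^2.\tag{4}$$

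*Proof:* Apply (3) to $U_t=\{i:g_i^2>t\}$ and integrate over $t>0$. This gives
$$\sum w_{ij}a_{ij}\frac{g_i^2+g_j^2}2\le\sum w_{ij}b_{ij}\min(g_i^2,g_j^2)+\theta\sum w_{ij}|g_i^2-g_j^2|.$$
Let $G=\frac12\sum w_{ij}(g_i^2+g_j^2)$ and $P=\sum w_{ij}g_ig_j$. The product $g_ig_j$ lies between the minimum and the mean of $g_i^2$ and $g_j^2$. Together with the Cauchy–Schwarz inequality, this yields
$$\sum w_{ij}\sigma_{ij}g_ig_j\le\theta\sum w_{ij}|g_i-g_j|(g_i+g_j)\le2\theta\sqrt{G^2-P^2}.$$
Since $|\sigma_{ij}|\le1$, convexity gives $e^{\lambda\sigma_{ij}}\le\cosh\lambda+\sigma_{ij}\sinh\lambda$. Therefore
$$\begin{aligned}\sum w_{ij}e^{\lambda\sigma_{ij}}g_ig_j&\le P\cosh\lambda+2\theta\sinh\lambda\,\sqrt{G^2-P^2}\\&\le G\sqrt{1+(1+4\theta^2)\sinh^2\lambda}\\&\le G(\cosh\lambda)^{1+4\theta^2}\le G\,e^{(1+4\theta^2)\lambda^2/2}.\end{aligned}$$
The second line is Cauchy–Schwarz, and the third uses Bernoulli's inequality. Finally, by (2),
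$$(1-m)G=\tfrac12\sum_i\big((1-m)y_i+[Qy]_i\big)g_i^2\le(1-3m/8)\|g\|^2.\qquad∎$$

**Lemma 5.** *Let $M$ be a nonnegative square matrix and $y$ a positive vector. Suppose that $\sum_{i,j}y_iM_{ij}g_ig_j\le r\sum_iy_ig_i^2$ for all $g\ge0$, where $r<1$. Then, for $v\ge0$,*
$$\sum_{t\ge0}v^TM^t\mathbf 1\le\frac1{1-r}\Big(\sum_i\frac{v_i^2}{y_i}\Big)^{1/2}\Big(\sum_iy_i\Big)^{1/2}.$$

*Proof:* Testing on a Perron vector gives $\rho(M)\le r$. Let $g=(I-M)^{-1}\mathbf 1\ge0$. In the inner product weighted by $y$,
$$(1-r)\|g\|^2\le\langle g,(I-M)g\rangle\le\|g\|\,\|\mathbf 1\|.$$
Now apply Cauchy–Schwarz to $v^Tg$. ∎

**Proposition 1.** *If $a$ is $\theta$-dominated by $b$ with $\theta\ge1/2$, then*
$$\mathbb P\Big(\sum_{t=1}^T(a-b)_{X_{t-1}X_t}\ge\frac{4\theta\Lambda}{\sqrt m}\Big)\le m\varepsilon.$$

*Proof:* Take $\lambda=\sqrt m/(4\theta)$ and $M_{ij}=(1-m)p_{ij}e^{\lambda(a-b)_{ij}}$. Since $(1+4\theta^2)\lambda^2/2\le m/4$, Lemma 4 verifies the hypothesis of Lemma 5 with $r=e^{-m/8}\le1-m/9$. Hence
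$$\mathbb E\exp\Big(\lambda\sum_{t=1}^T(a-b)_{X_{t-1}X_t}\Big)=m\sum_{t\ge0}v^TM^t\mathbf 1\le9\chi.$$
Markov's inequality gives the bound $9\chi e^{-\Lambda}=m\varepsilon$. ∎

*Proof of Theorem 1:* By Lemma 3 and Proposition 1,
$$\mathbb P\big(N^\circ-N\ge2\Lambda/\sqrt m\big)\le m\varepsilon.$$
Apply Lemma 2 with $R=K_\varepsilon(\Pi)-1+2\Lambda/\sqrt m$. For the last assertion, take $v>0$, divide by $\ln(1/\varepsilon)$, and let $\varepsilon\to0$. ∎

### B. Other Iterations

The theorem extends beyond PageRank. Let $Q$ be any irreducible nonnegative matrix with $\rho(Q)=1-m\in(0,1)$, and let $u$ and $u'$ be its left and right Perron vectors. Conjugation by $\operatorname{diag}(u)$ turns $Q/(1-m)$ into a column-stochastic matrix and preserves all block Gauss–Seidel rates. Its stationary flow from $i$ to $j$ is proportional to $u_jQ_{ji}u'_i$. With these weights, the bound $\tau(\Pi^\circ)\le\tau(\Pi)+2/\sqrt m$ therefore holds for the M-matrix $I-Q$.

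If all groups update simultaneously, as in block Jacobi iteration, the token waits after every link between groups. Taking $F(\Pi)$ to be the set of all such links, Lemma 3 holds with 1 in place of $\frac12$. Theorem 1 then holds with the additive terms $2\Lambda/\sqrt m$ and $2/\sqrt m$ doubled.

## IV. Generalization to Changing Clusterings

We now allow the competitor a new clustering in every sweep. This includes rules that inspect the current residual. We measure speedup against $K_0=\Lambda/m$, which by (1) bounds $K_\varepsilon$ for every clustering.

**Theorem 2.** *In the setting of Theorem 1, let $1\le S\le1/m$. If some sequence of admissible clusterings reaches error $\varepsilon$ within $K_0/S$ sweeps, then*
$$K_\varepsilon(\Pi^\circ)\le5K_0\sqrt{\frac{\ln(eS)}S}+2.$$

*Proof:* Let the sequence have backward sets $F_1,F_2,\ldots$, counter $N$, and $K_\varepsilon=k$. If $k=0$, then $K_\varepsilon(\Pi^\circ)=0$, so assume $k\ge1$.

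Fix $\lambda\in(0,1]$. On $\mathcal V\times\{1,\ldots,k\}$, give $(i,l)$ the weight $y_i$. Define a matrix $M$ whose only nonzero entries are
$$\begin{aligned}M_{(i,l),(j,l)}&=e^{-2\lambda^2}(1-m)p_{ij}\,e^{\lambda1_{F^\circ}(i,j)}&&\text{for }(i,j)\notin F_l,\\M_{(i,l),(j,l+1)}&=e^{-2\lambda^2}(1-m)p_{ij}\,\lambda^2&&\text{for }(i,j)\in F_l,\ l<k.\end{aligned}$$

Let $g=(g^1,\ldots,g^k)\ge0$, and consider the weighted quadratic form of $M$. Apply Lemmas 3 and 4 to $1_{F^\circ}-1_{F_l}$ at each level $l$. The entries of the first kind then contribute at most $e^{-\lambda^2}(1-3m/8)\sum_l\|g^l\|^2$. For the second kind, (2) gives
$$(1-m)\sum w_{ij}g^l_ig^{l+1}_j\le\tfrac12(1-m)\|g^l\|^2+\tfrac12(1+m/4)\|g^{l+1}\|^2.$$
These entries thus contribute at most $\lambda^2e^{-2\lambda^2}(1-3m/8)\sum_l\|g^l\|^2$. As $e^{\lambda^2}+\lambda^2\le e^{2\lambda^2}$, Lemma 5 applies with $r=1-3m/8$.

Place $v$ on level 1. At least $N^\circ-N$ steps of the trip use $F^\circ$ without raising the counter. Hence
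$$\mathbb E\Big[1_{\{N<k\}}\,e^{\lambda(N^\circ-N)-2\lambda^2T}\lambda^{2N}\Big]\le3\chi\sqrt k.$$
By Markov's inequality, outside an event of probability $m\varepsilon/2$, the condition $N<k$ implies
$$\lambda(N^\circ-N)<2\lambda^2T+2k\ln(1/\lambda)+\Lambda+k.$$
Also $\mathbb P(T\ge K_0)\le e^{-\Lambda}\le m\varepsilon/2$. Lemma 2 therefore applies with
$$R=2\lambda K_0+\frac{2k\ln(e/\lambda)+\Lambda}{\lambda}.$$

Both $k$ and $\Lambda$ are at most $K_0/S$. Choose $\lambda^2=\ln(eS)/S$. Then $2\ln(e/\lambda)+1\le3\ln(eS)$, so $R\le5\lambda K_0$. ∎

Consequently, if the minimum-flow clustering gives only a bounded speedup, no rule for regrouping gives more than a bounded one. Section VII-B shows that the square root in Theorem 2 is necessary.

## V. Construction of the Clustering

### A. Groups of Bounded Size

Under a size bound, minimizing the backward flow is a weighted partitioning problem of feedback arc set type. A global approximation of its value does not ensure (3), since it may be poor in a small region. We therefore round a linear program repeatedly, wherever the local inequality fails.

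For lengths $d:\mathcal E\to[0,1]$, let $r_d(i,j)$ be the least length of a closed walk through $i$ and $j$, with $r_d(i,i)=0$. Consider the following spreading-metric relaxation, in the manner of [17]:
$$\min\sum w_{ij}d_{ij}\quad\text{subject to}\quad\sum_j\max\{0,1-r_d(i,j)\}\le B\ \text{ for all }i.\tag{5}$$
With auxiliary variables for distances and positive parts, this is a linear program of polynomial size.

For rounding, we use [18, Theorem 2.7], which states the following. Suppose a digraph has at most $\nu$ nodes, and its positive integer lengths $l_{ij}$ and a number $D$ are bounded by a fixed polynomial in $\nu$. Then one can compute, in time polynomial in $\nu$, an explicit distribution on sets of links with two properties:

- After any set in the support is deleted, nodes in the same strongly connected component are within distance $D$ of each other in the original graph.
- Each link is deleted with probability at most $L\,l_{ij}/D$, where $L=O(\log\nu\log\log\nu)$.

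Take $\nu=\lceil n/m\rceil+2$, assume $L\ge1$, and put $\alpha=4L$. Choose an integer $D$, polynomial in $\nu$, with $L/D\le m/(8n^2)$.

**Algorithm 2 (Clustering by Local Rounding).**

1. Find an optimal solution $d$ of (5). Let $\hat\Pi$ consist of singletons, and write $\hat F=F(\hat\Pi)$.
2. Look for a set $U$ with
$$W(1_{\hat F};U)>2\alpha W(d;U)+w(\partial U).\tag{6}$$
If there is none, return $\hat\Pi$.
3. Decompose the subgraph on $U$ with lengths $l_{ij}=\lfloor4Dd_{ij}\rfloor+1$, and delete the set of least flow in the support. Arrange the resulting strongly connected components in topological order.
4. Restrict $\hat\Pi$ to $U^c$. Insert the components before or after all its groups, whichever gives less backward flow. Go to step 2.

**Theorem 3.** *Let $B\ge1$ be an integer, $m$ be rational, and $y$ be a rational reference vector with $y_i\ge m/n$ for all $i$. Algorithm 2 runs in time polynomial in $1/m$ and the input length, and returns groups of at most $2B$ pages. For every $v$, every $\varepsilon\in(0,1)$, and every $\Pi$ with groups of at most $B$ pages,*
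$$K_\varepsilon(\hat\Pi)\le2\alpha\Big(K_\varepsilon(\Pi)+\frac{4\Lambda}{\sqrt m}\Big)+2.$$

*Proof:* Two pages in a component from step 3 have $r_d\le1/2$. By (5), the component has at most $2B$ pages.

Next we bound the running time. Since $W(a;U)$ is additive over the pages of $U$, step 2 is a minimum cut computation. Put $\omega=m/n^2$, a lower bound on every link's flow. If (6) holds, then $W(1_{\hat F};U)\ge\omega/2$. The links deleted in step 3 have flow at most $\alpha W(d;U)+\omega/8$. As in Lemma 3, step 4 therefore decreases $w(\hat F)$ by at least
$$W(1_{\hat F};U)-\alpha W(d;U)-\tfrac12w(\partial U)-\frac\omega8>\tfrac12W(1_{\hat F};U)-\frac\omega8\ge\frac\omega8.$$
There are thus at most $8/\omega$ iterations.

We claim that $d$ is $\frac12$-dominated by $1_F$, where $F=F(\Pi)$. Given $U$, define $d'$ to equal $1_F$ on $\mathcal E(U)$ and $d$ on $\mathcal E(U^c)$. Give length 1 to the links entering $U$ and length 0 to those leaving it, or the reverse.

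In either case, a closed walk of $d'$-length less than 1 stays in $U$ or stays in $U^c$. If it stays in $U$, it avoids $F$ and hence stays in one group of $\Pi$. If it stays in $U^c$, its length is unchanged. Both choices of $d'$ are therefore feasible for (5). Averaging their costs and using the optimality of $d$ proves the claim, exactly as in Lemma 3.

At termination, every $U$ satisfies
$$W(1_{\hat F};U)\le2\alpha W(d;U)+w(\partial U)\le2\alpha\,w(F\cap\mathcal E(U))+(\alpha+1)w(\partial U).$$
So $1_{\hat F}/(2\alpha)$ is 1-dominated by $1_F$. Proposition 1 and Lemma 2 complete the proof. ∎

### B. Computation without a Known Reference Vector

On a directed web, the natural reference vector is the vector we wish to compute. The circularity can be removed by lowering the teleportation probability gradually, a device also used in [19].

**Proposition 2.** *Let $v=\mathbf 1/n$ and let $m\le1/2$ be rational. Denote by $K^*_\varepsilon$ the minimum of $K_\varepsilon(\Pi)$ over clusterings with groups of at most $B$ pages. Given only the web, $m$, $B$, and $\varepsilon$, one can reach error $\varepsilon$ with $O(\ln(1/m))$ calls to Algorithm 2 and a total of*
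$$O\Big(\alpha\Big[K^*_\varepsilon+K^*_{1/n}\ln\frac1m+\frac1{\sqrt m}\ln\frac n{m\varepsilon}\Big]\Big)$$
*sweeps, using groups of at most $2B$ pages.*

*Proof:* Take $m_0>\cdots>m_J=m$ with $m_0\in(4/9,1/2]$ and $m_{r-1}=9m_r/8$. Stage $r$ runs Algorithm 1 afresh with parameter $m_r$. It stops at error $1/n$ if $r<J$, and at error $\varepsilon$ if $r=J$. The error is observable, since it equals $1-\mathbf 1^Tx$. Stage 0 uses singletons and takes $O(\ln(n/\varepsilon))$ sweeps.

Let $x,z$ be the final states of stage $r-1$, and put $Q'=(1-m_{r-1})A$. By Lemma 1,
$$(I-Q')x=m_{r-1}v-Q'z,\qquad\mathbf 1^TQ'z\le m_{r-1}/n.$$
Hence $Q'x\le x$. The vector $y=x/\mathbf 1^Tx$ then satisfies $y_i\ge m_r/n$ and
$$(1-m_r)Ay\le\frac{1-m_r}{1-m_{r-1}}\,y\le(1+m_r/4)\,y.$$
So stage $r$ can use the output of Algorithm 2 for this $y$, with $\chi\le m_r^{-1/2}$.

By (1), increasing the teleportation probability cannot increase $K_\varepsilon(\Pi)$. Summing the bounds of Theorem 3, and using $\sum_rm_r^{-1/2}=O(m^{-1/2})$, gives the result. ∎

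## VI. Hardness below the Square-Root Term

We now show that the order of the additive term cannot be improved by any efficient rule.

**Theorem 4.** *Fix a rational $m\in(0,10^{-5}]$. Given a reciprocal web and an integer $B$, it is NP-hard to distinguish the following cases:*

*(i) Some clustering with groups of at most $B$ pages has $\tau\le3$.*

*(ii) Every such clustering has $\tau\ge1/(50\sqrt m)$.*

*The same holds if the size bound is replaced by the requirement that two given pages lie in different groups.*

Regard a reciprocal web as an undirected graph, and let $C$ be the set of edges between groups. With $\mu=m/(1-m)$, put
$$H(g)=\mu\sum_in_ig_i^2+\sum_{\{i,j\}}(g_i-g_j)^2,\qquad\gamma(\Pi)=\max_{g\ge0,\ g\ne0}\frac{\sum_{\{i,j\}\in C}g_ig_j}{H(g)}.$$
The proof uses two lemmas, established in the Appendix. The second is an instance of a known hardness criterion for promise constraint satisfaction [20].

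**Lemma 6.** *On a reciprocal web, $\gamma(\Pi)\le\tau(\Pi)\le\gamma(\Pi)+1$.*

**Lemma 7.** *Fix $\ell\ge2$. Given a list of $2\ell$-tuples of Boolean variables, with repetitions allowed and two distinguished variables $s$ and $t$, it is NP-hard to distinguish the following cases:*

*(Y) Some assignment with $s=0$, $t=1$ makes all but at most one entry equal in every tuple.*

*(N) Every assignment with $s=0$, $t=1$ gives some tuple exactly $\ell$ zeros.*

*Proof of Theorem 4:* Let $\ell=\lceil\mu^{-1/2}\rceil$. Then $\ell^{-2}\le\mu\le4\ell^{-2}$ and $\ell\ge(2m)^{-1/2}$.

Given an instance of Lemma 7, represent each variable by a path with at least two nodes, called its *spine*. Represent each tuple by a *hub* with $2\ell$ *legs*. Each leg is a path of $2\ell$ edges from the hub to a node, called a *tap*, on the spine of the corresponding entry. Choose the taps on each spine at least $4\ell$ apart.

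Let $n'$ be the number of nodes outside the spines of $s$ and $t$. Extend these two spines to a common size $n''>n'$, and set $B=n''+n'$. The two spines together exceed the size bound. For the second version of the theorem, designate one page on each of them.

*Case (Y).* Form two groups according to the assignment. Each spine and its legs, excluding hubs, follow their variable. Each hub follows the majority of its tuple. This clustering is admissible. At each hub $h$, at most one edge $\{h,h'\}$ is cut, and no other edges are cut.

Consider a leg $h=u_0,u_1,\ldots$, and let $H_{\rm leg}$ be the part of $H(g)$ coming from the nodes $u_1,\ldots,u_\ell$ and the first $\ell$ edges. For $1\le r\le\ell$,
$$g_h^2\le2g_{u_r}^2+2\ell\sum_{q=1}^{\ell}(g_{u_q}-g_{u_{q-1}})^2.$$
Averaging over $r$ and using $\mu\ge\ell^{-2}$ gives $g_h^2\le2\ell H_{\rm leg}$. Averaging over the $2\ell$ legs gives $g_h^2\le H_h$, where $H_h$ is the sum of their $H_{\rm leg}$. Thus
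$$g_hg_{h'}\le\tfrac32g_h^2+\tfrac12(g_h-g_{h'})^2\le2H_h.$$
Different hubs use disjoint terms of $H$. Hence $\gamma\le2$, and $\tau\le3$ by Lemma 6.

*Case (N).* Take any admissible clustering. Call the first $\ell$ edges of each leg *near*, and all other edges *far*.

Suppose a far edge $\{i,j\}$ is cut. Put $g_u=\max\{0,1-\operatorname{dist}(u,\{i,j\})/\ell\}$. The support of $g$ contains no hub and at most one tap, so its degrees sum to at most $6\ell$. Hence $H(g)\le6\ell(\mu+\ell^{-2})\le30/\ell$. Since $g_ig_j=1$, we get $\gamma\ge\ell/30$.

Suppose instead that only near edges are cut. Each spine then lies in one group, and the spines of $s$ and $t$ lie in different groups. Assign 0 to exactly those variables whose spines share the group of $s$. Some tuple has $\ell$ zeros and $\ell$ ones. Whichever group contains its hub, at least $\ell$ of its legs contain a cut near edge.

Let $g$ equal 1 within distance $\ell$ of this hub, decrease linearly to 0 at distance $2\ell$, and vanish elsewhere. Then $H(g)\le8\ell^2\mu+2\le34$, so $\gamma\ge\ell/34$.

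In both situations, Lemma 6 gives $\tau\ge\ell/34\ge1/(50\sqrt m)$. ∎

The proof converts any admissible clustering with $\tau<1/(50\sqrt m)$ into an assignment that refutes (N). Hence, unless P = NP, no polynomial-time algorithm can guarantee $\tau\le c\min_\Pi\tau(\Pi)+o(m^{-1/2})$ for a constant $c$.

When the constraint only separates two pages, a minimum-flow clustering is found by a minimum cut computation in each direction between them. For this constraint, Theorem 1 is attainable in polynomial time, and the two theorems match up to the constant in front of $m^{-1/2}$. Theorem 4 does not exclude guarantees that enlarge the groups or lose a factor growing with $n$.

## VII. Examples

Throughout this section, $m\le1/2$.

### A. Link Counts on a Directed Web

Let $b=\lceil4/m\rceil$ and $B=b+2$. Take two communities $c=1,2$. In community $c$, a page $h_c$ links only to a page $h'_c$, which links to $b$ leaves. Two of these leaves link to $h_{3-c}$, and the others link to $h_c$.

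The web is strongly connected, so every clustering with groups of at most $B$ pages has a backward link. Deleting $(h_c,h'_c)$ leaves strongly connected components of size at most $B$, so one backward link suffices. Deleting any other single link leaves a component of size $2B-1$.

Thus every clustering with the fewest backward links makes some $(h_c,h'_c)$ backward. From $h_c$, the surfer uses this link and returns in three steps with probability $(1-m)^3(1-2/b)\ge(1-m)^4$. Hence $\tau\ge1/(8m)$.

Now use the two communities as groups. After a backward link, the surfer reaches an exit leaf before stopping with probability at most $2/(bm)\le1/2$. Hence $\tau<2$. The flow weights in Theorem 1 therefore cannot be replaced by link counts.

### B. Regrouping on a Ring

Consider a reciprocal ring. Let the size bound $B\le m^{-1/2}$ be even, and let $n\ge2B$ be a multiple of $B$. Every fixed clustering cuts at least $n/B$ edges. Lemma 6 with $g=\mathbf 1$ gives $\tau\ge1/(4mB)$.

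Now alternate between two partitions into arcs of size $B$, shifted against each other by $B/2$. Between successive increases of the counter, the surfer must move a distance of at least $B/2$. It does so before stopping with probability
$$\frac1{\cosh(\xi B/2)}\le\frac1{1+mB^2/4},\qquad\text{where }\cosh\xi=\frac1{1-m}.$$
So $O(1/(mB^2))$ sweeps per factor $e$ suffice. The speedup is $O(B)$ for fixed groups and $\Omega(B^2)$ with regrouping, which matches Theorem 2 up to its logarithm.

### C. Planar Webs

Consider a reciprocal planar web of bounded degree, with size bound $B$ and $y_i$ proportional to $n_i$. By the separator theorem [21], every subset $U$ can be clustered by cutting at most a fraction $\varphi=O(B^{-1/2})$ of $\mathcal E(U)$, where we take $\varphi\le1$.

By Lemma 3, $1_{F^\circ}$ is $\frac12$-dominated by the constant $\varphi$. Proposition 1 and the bound $\mathbb P(T\ge\Lambda/m)\le m\varepsilon$ give
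$$\mathbb P\Big(N^\circ\ge\frac{\varphi\Lambda}m+\frac{2\Lambda}{\sqrt m}\Big)\le2m\varepsilon\le\varepsilon.$$
For $B\ge1/m$, Algorithm 1 therefore needs only $O(\Lambda/\sqrt m)$ sweeps. This is the order achieved by Chebyshev acceleration, here with states that remain monotone.

## VIII. Conclusion

For constraints inherited by subsets, minimizing the backward PageRank flow selects the groups and their order optimally up to $O(1/\sqrt m)$ sweeps per factor $e$. Improving the order of this term is NP-hard, and regrouping can improve the speedup only about quadratically. We have not settled whether a purely multiplicative polylogarithmic approximation of the best rate is possible, or whether the logarithm in Theorem 2 is needed. A distributed implementation of Algorithm 2 is also left for future work.

## Appendix

### A. Proof of Lemma 6

If $C$ is empty, then $\gamma=\tau=0$. Otherwise $\gamma>0$. Take $v>0$ and define
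$$[M_\lambda]_{ij}=(1-m)p_{ij}e^{\lambda1_F(i,j)},\qquad F=F(\Pi).$$
Then $\mathbb Ee^{\lambda N}=m\sum_tv^TM_\lambda^t\mathbf 1$ is finite exactly when $\rho(M_\lambda)<1$. By the definition of $\tau$, it is finite for $\lambda<1/\tau$ and infinite for $\lambda>1/\tau$.

Each edge of $C$ has exactly one backward direction, so
$$\sum_{i,j}n_i[M_\lambda]_{ij}g_ig_j=\sum_in_ig_i^2-(1-m)\Big[H(g)-(e^\lambda-1)\sum_{\{i,j\}\in C}g_ig_j\Big].\tag{7}$$
If $(e^\lambda-1)\gamma<1$, testing (7) on a Perron vector gives $\rho(M_\lambda)<1$. Hence $1/\tau\ge\ln(1+1/\gamma)\ge1/(1+\gamma)$.

For the other bound, let $\widetilde M_\lambda$ be obtained from $((1-m)p_{ij})$ by multiplying both directions of each edge of $C$ by $e^{\lambda/2}$. A walk $i_0,\ldots,i_t$ and its reversal have the same weight $n_{i_0}\prod_rp_{i_{r-1}i_r}$. Their numbers of backward links add up to the number of crossings of $C$. The arithmetic–geometric mean inequality therefore gives
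$$\sum_in_i[M_\lambda^t\mathbf 1]_i\ge\sum_in_i[\widetilde M_\lambda^t\mathbf 1]_i\quad\text{for all }t,$$
and so $\rho(M_\lambda)\ge\rho(\widetilde M_\lambda)$.

The matrix $\widetilde M_\lambda$ is self-adjoint for the weights $n_i$. Its quadratic form is (7) with $e^\lambda-1$ replaced by $2(e^{\lambda/2}-1)\ge\lambda$. At $\lambda=1/\gamma$, a maximizer in the definition of $\gamma$ shows that $\rho(\widetilde M_\lambda)\ge1$. Hence $1/\tau\le1/\gamma$. ∎

### B. Proof of Lemma 7

We follow the method of [20] and use two published results.

The first is the hardness of Label Cover [22], [23]. For each $\delta>0$, there is a finite alphabet $\Sigma$ with the following property. Given a bipartite graph with maps $\pi_{uu'}:\Sigma\to\Sigma$ on its edges, it is NP-hard to distinguish whether some labeling $c$ satisfies $\pi_{uu'}(c_u)=c_{u'}$ on all edges, or every labeling does so on less than a fraction $\delta$ of them.

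The second is Simon's theorem [24]. Suppose that at every input, a Boolean function changes under fewer than $\ell$ single-coordinate flips. Then it depends on at most $J$ coordinates, where $J$ depends only on $\ell$.

Take $\delta=1/J$. Introduce a variable $(u,\xi)$ for each vertex $u$ and each $\xi\in\{0,1\}^\Sigma$. On each edge, identify $(u',\xi)$ with $(u,\xi\circ\pi_{uu'})$. Identify all variables $(u,\mathbf 0)$ with $s$, and all variables $(u,\mathbf 1)$ with $t$.

For every $(u,\xi)$ and every set of $\ell$ coordinates, form a tuple. It consists of $\ell$ copies of $(u,\xi)$ and the $\ell$ variables obtained by flipping one of those coordinates. If $s$ and $t$ have become identified, output instead a single tuple with $\ell$ copies of each of two distinct variables $s,t$, which satisfies (N).

A labeling that satisfies all edges gives the consistent assignment $(u,\xi)\mapsto\xi(c_u)$. In that case $s$ and $t$ are not identified, and (Y) holds.

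Conversely, suppose an assignment with $s=0$, $t=1$ gives no tuple exactly $\ell$ zeros. Let $f_u(\xi)$ be the value of $(u,\xi)$. Each $f_u$ is nonconstant and, by Simon's theorem, depends on at most $J$ coordinates. Since $f_{u'}(\xi)=f_u(\xi\circ\pi_{uu'})$, every relevant coordinate of $f_{u'}$ is the image of a relevant coordinate of $f_u$.

Label each vertex independently by a uniformly random relevant coordinate. Each edge is then satisfied with probability at least $1/J$, so some labeling satisfies a fraction $\delta$ of the edges. Thus the negative instances of Label Cover yield (N). ∎
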